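# Minimax rates for conditional geometric quantiles in the multivariate location–scale model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional geometric quantiles have recently been used, together with the conditional mean and volatility, to describe multivariate time series in a nonparametric location–scale model. We study how accurately such a quantile can be estimated at a fixed interior point and a fixed index. The mean and volatility are $s$-Hölder functions of $k$ covariates. The errors are iid, standardized, of dimension at least two, and have a bounded fourth moment, but need not have a density. For $s\ge1$ and stationary covariates under a functional dependence condition, the kernel estimator with bandwidth $b_n$ has worst-case error of exact order $b_n^{2/3}+(nb_n^k)^{-1/2}$, which is at best $n^{-2/(3k+4)}$. For known $s$, we construct a randomized estimator with error of order $n^{-s/(2s+k)}+n^{-2s/(3k)}$ on every design that satisfies the usual local polynomial condition. We prove that no estimator does better on a regular grid. When $k\le4s$, the rate is also minimax for the stationary covariates. When $k>4s$, the quantile is strictly harder to estimate on a grid than the mean and the volatility.

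**Keywords:** geometric quantiles, minimax lower bound, Nadaraya–Watson estimator, stochastic regression.

## 1 Introduction

A location–scale model suggests that conditional quantiles should be about as easy to estimate as the conditional mean and volatility. Those two functions carry all the dependence on the covariates, and the error law is shared by the whole sample. In this paper we examine this suggestion for multivariate geometric quantiles.

Our starting point is the work of Rai, Roy, Dattner and Deb (2026) on the model
$$Y_t=\mu(X_t)+\Sigma^{1/2}(X_t)e_t,\qquad t=1,\dots,n,\tag{1}$$
where $Y_t\in\mathbb R^p$, $X_t\in\mathbb R^k$, and the errors are iid and independent of the covariates. They take $\mu$ and $\Sigma$ twice differentiable and assume a fourth moment. For the kernel-weighted geometric quantile they state the rate $(nb_n^k)^{-1/2}$ when $nb_n^{k+4}\to0$, which comes arbitrarily close to the rate $n^{-2/(k+4)}$ of the mean. Their quantile theory also assumes that the observations stay a fixed distance away from the fitted quantile. This fails even for Gaussian errors, so it is natural to ask what the model and the moment condition alone allow.

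We give three results, all for $p\ge2$. First, under these assumptions the best worst-case rate of the kernel estimator is $n^{-2/(3k+4)}$. Second, on a regular grid with $s$-Hölder $\mu$ and $\Sigma$, no estimator improves on
$$\rho_n=n^{-s/(2s+k)}+n^{-2s/(3k)}.\tag{2}$$
Third, a new estimator attains $\rho_n$, without logarithmic loss, on every design on which local polynomial regression is well conditioned. In the time series setting of Rai et al., with at most eight covariates, the guaranteed rate can therefore be raised from $n^{-2/(3k+4)}$ to $n^{-2/(k+4)}$ and no further. With nine or more covariates on a grid, the minimax rate is $n^{-4/(3k)}$.

Section 2 discusses earlier work. Section 3 gives the estimator and the theorems, Section 4 specializes them to twice differentiable models, and Section 5 concludes. All proofs are in the Appendix.

## 2 Literature Review

Geometric quantiles were developed by Chaudhuri (1996) and Koltchinskii (1997). Kernel estimators of their conditional versions were analyzed by Cheng and De Gooijer (2007) and Chowdhury and Chaudhuri (2019), under density or inverse moment conditions that make the population score smooth. Minsker and Strawn (2023) showed that the objective of the geometric median grows quadratically for any non-collinear data. Our Lemma 3 uses the same source of curvature, but keeps track of how it depends on direction.

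The first term of (2) is the rate of Stone (1980). Recent minimax theory for multivariate or metric-valued responses covers conditional Fréchet means (Im and Kurisu, 2026) and conditional distributions under scoring rules (Kunkel, Trabs and Gneiting, 2026). We know of no earlier minimax result for geometric quantiles in (1) under moment conditions alone. Our estimator starts from standardized residuals, as in the scalar theory of Akritas and Van Keilegom (2001), and then corrects them repeatedly.

The closest precedent for the second term of (2) is the effect of an unknown mean on variance estimation. Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009) showed that on a grid this effect has order $n^{-2s/k}$. We borrow their device of disguising a rough mean as noise. When the mean and variance are equally smooth, their term never exceeds Stone's rate, whereas ours does for $k>4s$. Random designs can improve the variance rate; see Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026).

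## 3 Methodology

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbf I$ for an identity matrix. Positive constants $c,C$ may change from line to line. They depend only on the parameters $p,k,s,L,u,\kappa$ introduced below and, in statements about time series, on the kernel and the covariate law.

### 3.1 Mathematical framework

Fix $p\ge2$ and $u\in\mathbb R^p$ with $|u|<1$. A $u$-quantile of an integrable vector $Y$ is a minimizer of
$$q\mapsto \mathbb E\{|Y-q|+\langle u,Y-q\rangle\}.$$
It is unique unless $Y$ is concentrated on a line (Chaudhuri, 1996). The covariates lie in $[0,1]^k$, and $x_0$ is a fixed interior point. The target $Q=Q(u,x_0)$ is the $u$-quantile of $\mu(x_0)+\Sigma^{1/2}(x_0)e_1$.

Fix $s>0$ and let $\ell=\lceil s\rceil-1$. The norm $\|\cdot\|_{C^s}$ is the sum of the sup norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder seminorms of those of order $\ell$. The class $\mathcal M$ consists of all models (1) with
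$$\|\mu\|_{C^s}\le L,\quad \|\Sigma\|_{C^s}\le L,\quad \Sigma\succeq L^{-1}\mathbf I,\quad \mathbb Ee_1=0,\quad \operatorname{Var}e_1=\mathbf I,\quad \mathbb E|e_1|^4\le L .$$
We assume that $L$ exceeds a constant depending on $p,k,s,u$, so that $\mathcal M$ contains our examples.

We use two conditions on the covariates. For the first, let $X_t=\mathcal G(\dots,\eta_{t-1},\eta_t)$ with iid $\eta_t$, let $\mathcal F_t=\sigma(\eta_i:i\le t)$, and put $\mathcal P_j=\mathbb E(\cdot\mid\mathcal F_j)-\mathbb E(\cdot\mid\mathcal F_{j-1})$. Suppose that $X_{i+1}$ has a conditional density $f(\cdot\mid\mathcal F_i)$. Following Wu (2005) and Zhao and Wu (2008), set
$$\theta_i=\sup_x\|\mathcal P_0f(x\mid\mathcal F_i)\|_{L^2},\qquad \Theta_n=\sum_{i=1}^n\theta_i,\qquad \Lambda_n=n\Theta_{2n}^2+\sum_{j\ge n}(\Theta_{n+j}-\Theta_j)^2 .$$

**(TS)** The covariates have this form, $\Lambda_n=o(n^2)$, and their marginal density $f_X$ is continuous and positive at $x_0$.

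The assumptions of Rai et al. imply (TS). It allows long memory, for example $\theta_i\asymp i^{-a}$ with $1/2<a<1$.

The second condition concerns a fixed design. Let $h_n=n^{-1/(2s+k)}$ and $\delta_n=h_n^s=(nh_n^k)^{-1/2}$. Put $\tilde X_t=(X_t-x_0)/h_n$, and call $\{t:\tilde X_t\in[-1,1]^k\}$ the *window*. Let $\phi$ be the vector of monomials of degree at most $\ell$.

**(D)** For a constant $\kappa\in(0,1)$,
$$\kappa\mathbf I\preceq\delta_n^2\sum_{t\in\text{window}}\phi(\tilde X_t)\phi(\tilde X_t)^\top\preceq\kappa^{-1}\mathbf I .$$

For suitable $\kappa$, the grid $\{1/m,\dots,1\}^k$ with $n=m^k$ satisfies (D) for all large $n$. Under (TS), condition (D) holds with probability tending to one (Lemma 1).

### 3.2 Lower bounds for conditional quantiles

Let $K$ be a bounded probability density with bounded support. The kernel estimator $\hat q_n$ is any $u$-quantile of the law that gives $Y_t$ a weight $\nu_t\propto K((X_t-x_0)/b_n)$.

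**Theorem 1.** *Assume (TS) and $s\ge1$. Let the bandwidths be deterministic with $b_n\to0$ and $nb_n^k\to\infty$, and put $\omega_n=b_n^{2/3}+(nb_n^k)^{-1/2}$.*

*(i) Uniformly over $\mathcal M$, $|\hat q_n-Q|=O_{\mathbb P}(\omega_n)$.*

*(ii) There is a model in $\mathcal M$, not depending on $n$, $K$ or $b_n$, with affine mean, constant volatility and bounded errors, for which $\liminf_n\mathbb P(|\hat q_n-Q|\ge c\,\omega_n)\ge1/4$.*

We always have $\omega_n\ge n^{-2/(3k+4)}$, and this order is reached at $b_n=n^{-3/(3k+4)}$. The rate $(nb_n^k)^{-1/2}$ holds throughout $\mathcal M$ exactly when $nb_n^{k+4/3}=O(1)$. The example in (ii) does not satisfy the separation assumption of Rai et al., so it shows that this assumption cannot simply be dropped from their theorem.

The example is a version of the Fermat–Torricelli triangle with an angle of $120^\circ$. The quantile sits at an atom that is just heavy enough to hold it. Spreading the atom sideways over a distance $w$ moves the quantile by order $w^{2/3}$. The same mechanism limits all estimators.

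**Theorem 2.** *Let $n$ be large, let the design be fixed, and let $\hat Q$ be any estimator, possibly randomized.*

*(i) Under (D), $\sup_{\mathcal M}\mathbb P(|\hat Q-Q|\ge c\,n^{-s/(2s+k)})\ge1/4$.*

*(ii) If $|X_t-X_i|\ge\kappa n^{-1/k}$ for all $t\ne i$, then $\sup_{\mathcal M}\mathbb P(|\hat Q-Q|\ge c\,n^{-2s/(3k)})\ge1/2$. This remains true if the errors must have a smooth positive density, with no uniform bound on it.*

Part (i) is Stone's bound, included for completeness. Part (ii) is the stronger statement when $k>4s$.

### 3.3 Estimation procedure and asymptotic theory

The example suggests that residuals accurate to $\delta_n$ give a quantile accurate only to $\delta_n^{2/3}$. However, the quantile is this sensitive only when many errors lie close to a short line segment. Those observations reveal the sideways error of the residuals with unusual precision, and our estimator uses them to remove it. The constants $s$ and $L$ are taken as known.

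**Standardization.** Assign each index in the window to a pilot sample by a fair coin. On the pilot sample, regress $Y_t$ and $Y_tY_t^\top$ on $\phi(\tilde X_t)$ by least squares. Call the fitted functions $\hat\mu$ and $\hat\Gamma$, and put $\hat A=(\hat\Gamma-\hat\mu\hat\mu^\top)^{1/2}$. For the other $N'$ indices in the window, set
$$Z_t=\hat\mu(x_0)+\hat A(x_0)\hat A(X_t)^{-1}\{Y_t-\hat\mu(X_t)\}.\tag{3}$$
If this is undefined, the estimator is $0$.

**Refinement.** The inputs are a block of $N$ of the $Z_t$, a current estimate $z$, a radius $r$ and a tolerance $\epsilon$. Let $W_\tau(y)=(1+\tau|y|)^{-4}$.

1. Let $\hat m(\tau)$ be the average of $W_\tau(Z_t-z)$ over the first $\lfloor N/2\rfloor$ indices, and put $\hat\lambda=\int_0^{1/r}\hat m(\tau)\,d\tau$. Draw $\tau$ from the density $\hat m/\hat\lambda$ on $[0,1/r]$. Put $M=\lceil\epsilon^{-6}(r\hat\lambda)^{-2}\rceil$.
2. Cut $[-1,1]^k$ into $\lfloor(N/(8M))^{1/k}\rfloor^k$ equal cubes. In each cube, arrange the remaining indices into groups of exactly $M$ by a fixed rule, and drop what is left over. A fair coin makes each grouped index a *test* or a *training* index. Independently, each training index $i$ becomes an *anchor* with probability $W_\tau(Z_i-z)$.
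3. Call a test index $t$ *predictable* if there are numbers $a_{ti}$, indexed by the anchors in its group, such that
$$\sum_ia_{ti}\phi(\tilde X_i)=\phi(\tilde X_t),\qquad\sum_i|a_{ti}|\le\epsilon^{-1},\qquad\sum_ia_{ti}^2\le(\epsilon r\tau)^2.\tag{4}$$
Take the solution of least Euclidean norm and put $\hat Z_t=\sum_ia_{ti}Z_i$. Let $\bar Z$ be the average of all the $\hat Z_t$.
4. Keep the predictable indices with $|\hat Z_t-\bar Z|\le r/16$. Return a sample $u$-quantile of the kept values $Z_t-\hat Z_t+\bar Z$.

If an operation is undefined, or if the result is farther than $2r$ from $z$, return $z$ instead.

**Iteration.** Let $\bar Q\ge1$ be a bound on $|Q|$ over $\mathcal M$, as given in the Appendix. Put
$$\gamma=\frac{k}{5k+7s},\qquad r_j=2^j\rho_n,\qquad\epsilon_j=2^{-\gamma j},\qquad N_j=\lfloor(2^\gamma-1)\epsilon_jN'\rfloor ,$$
and let $J$ be the least positive integer with $r_J\ge\bar Q$. Since $\sum_{j\ge1}N_j\le N'$, we can form disjoint blocks of sizes $N_1,\dots,N_J$, in order of the indices. Start from $z_J=0$. For $j=J,\dots,1$, obtain $z_{j-1}$ by refining $z_j$ on block $j$ with radius $r_j$ and tolerance $\epsilon_j$. The estimator is $\tilde Q_n=z_0$.

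**Theorem 3.** *For all large $n$, every fixed design satisfying (D), and all $a\ge1$,*
$$\sup_{\mathcal M}\mathbb P\big(|\tilde Q_n-Q|>a\rho_n\big)\le Ca^{-\gamma}.$$

The proof shows that each refinement halves the error with high probability. Errors in the residuals are measured in a norm adapted to the unknown curvature of the objective, and the random scale $\tau$ makes the anchors accurate in that norm.

We call a sequence the *minimax rate* if some estimator attains it in probability, uniformly over $\mathcal M$, while every estimator errs by a constant multiple of it with worst-case probability bounded away from zero.

**Corollary 1.** *On the regular grid, the minimax rate is $\rho_n$ for all $k$ and $s$. Under (TS), $|\tilde Q_n-Q|=O_{\mathbb P}(\rho_n)$ uniformly over $\mathcal M$, and if $k\le4s$ the minimax rate is $n^{-s/(2s+k)}$.*

## 4 Application to twice differentiable models

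The table gives the exponent $a$ in the worst-case rate $n^{-a}$ for $s=2$. The case $k=3$ matches the three geopolitical risk indices used by Rai et al.

| $k$ | Kernel quantile, best bandwidth | $\tilde Q_n$ | Mean and volatility | $\tilde Q_n$ proved optimal for |
|---|---|---|---|---|
| 1 | 2/7 | 2/5 | 2/5 | (TS) and the grid |
| 3 | 2/13 | 2/7 | 2/7 | (TS) and the grid |
| 8 | 1/14 | 1/6 | 1/6 | (TS) and the grid |
| 12 | 1/20 | 1/9 | 1/8 | the grid |

The kernel column refers to covariates satisfying (TS).

## 5 Conclusions

For $p\ge2$ and $k\le4s$, a conditional geometric quantile in (1) can be estimated as fast as the mean, with no assumption on the error density. For $s\ge1$, kernel weighting misses this rate by a power of $n$. For $k>4s$, the grid is a least favorable design among those satisfying (D), and its minimax rate is $n^{-2s/(3k)}$.

We have not determined the minimax rate under (TS) when $k>4s$. Our results place it between $n^{-s/(2s+k)}$ and $n^{-2s/(3k)}$. Random designs contain unusually close pairs of points, which help in variance estimation and may help here. Adaptation to unknown $s$ and the behavior as $|u|\to1$ are also left open.

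## Appendix A: Proofs

Write $S(y)=y/|y|$ for $y\ne0$. By the subgradient condition, $q$ is a $u$-quantile of $Y$ if and only if $S(0)$ can be chosen in the closed unit ball so that
$$\mathbb E\,S(Y-q)=-u.\tag{A.1}$$
For a unit vector $v$ we have $S(v+y)-v=y+(1-|v+y|)S(v+y)$, and hence
$$|S(v+y)-v|\le2|y|.\tag{A.2}$$

Comparing the objective at a quantile $q$ with its value at $0$ gives $(1-|u|)\mathbb E|Y-q|\le2\mathbb E|Y|$. Thus $|q|\le3\mathbb E|Y|/(1-|u|)$, which provides $\bar Q$.

Put $A=\Sigma^{1/2}$ and $\xi_t=\mu(x_0)+A(x_0)e_t-Q$. The $\xi_t$ are iid copies of a vector $\xi$ with $u$-quantile $0$, $\operatorname{Var}\xi\succeq L^{-1}\mathbf I$ and $\mathbb E|\xi|^4\le C$.

### A.1 Three lemmas

**Lemma 1.** *Assume (TS), $b_n\to0$ and $nb_n^k\to\infty$. For bounded measurable $\psi$ with bounded support,*
$$(nb_n^k)^{-1}\sum_{t=1}^n\psi\big((X_t-x_0)/b_n\big)\to f_X(x_0)\int\psi\quad\text{in probability.}$$

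*Proof.* The expectation converges by continuity of $f_X$. Call the summands $\psi_t$, and write $\psi_t-\mathbb E\psi_t=\sum_{j\le t}\mathcal P_j\psi_t$. The terms with $j=t$ and with $j=t-1$ form two martingales, each of variance $O(nb_n^k)$. For $j\le t-2$,
$$\mathcal P_j\psi_t=\int\psi\big((x-x_0)/b_n\big)\,\mathcal P_jf(x\mid\mathcal F_{t-1})\,dx$$
has $L^2$ norm at most $Cb_n^k\theta_{t-1-j}$. By orthogonality in $j$, the sum of these terms has variance at most
$$Cb_n^{2k}\sum_{l>-n}(\Theta_{n+l}-\Theta_{\max(l,0)})^2\le2Cb_n^{2k}\Lambda_n .$$
Both variance bounds are $o(n^2b_n^{2k})$. ∎

Let $v_1,v_2$ be the first two coordinate vectors of $\mathbb R^p$.

**Lemma 2.** *Let $(U,D)$ be any random pair with $|U|\in\{0,1\}$ and $|D|\le w$, where $w>0$. Let $q$ be a $u$-quantile of $U+D$, and put $R=|q|+w$. Then $2R\ge\zeta+V/(2R^2)$, where*
$$\zeta=\mathbb E\langle U+u,v_1\rangle-\mathbb P(U=0),\qquad V=\min_{y\in\mathbb R}\mathbb E\big[1_{\{U=0\}}(\langle D,v_2\rangle-y)^2\big].$$

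*Proof.* Let $\sigma=S(U+D-q)$, with $\mathbb E\sigma=-u$ as in (A.1). If $|U|=1$, then $\langle\sigma,v_1\rangle\ge\langle U,v_1\rangle-2R$ by (A.2). If $U=0$, then
$$\langle\sigma,v_1\rangle\ge-1+\tfrac12\langle\sigma,v_2\rangle^2\ge-1+\frac{\langle D-q,v_2\rangle^2}{2R^2}.$$
Take expectations. ∎

Our examples use the following law $P^\circ$. With $\pi_0=(1-|u|)/4$, it puts mass $\pi_0$ at $0$, mass $\pi_0$ at $v_1$, mass $|u|$ at $-u/|u|$ if $u\neq0$, and mass $2\pi_0$ uniformly on the unit sphere. Its mean is $\pi_0v_1-u$ and its covariance is positive definite. Its $u$-quantile is $0$, by (A.1) with $S(0)=-v_1$. If $U\sim P^\circ$, then $\zeta=0$ in Lemma 2.

For the upper bounds, fix $0<r\le2\bar Q$ and define
$$T(y)=|y|^2\mathbf I-yy^\top,\qquad\lambda=\mathbb E\frac1{|\xi|+r},\qquad H=\mathbb E\frac{T(\xi)}{(|\xi|+r)^3}.$$
For a unit vector $v$, let $|y|_v=(v^\top T(y)v)^{1/2}$ be the length of the part of $y$ orthogonal to $v$. We have $\mathbb E|\xi|_v^2\ge1/L$, because $p\ge2$. By the fourth moment bound, the event $|\xi|>C$ contributes at most $1/(2L)$ to this expectation when $C$ is large. Hence
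$$c\,\mathbf I\preceq H\preceq\lambda\mathbf I,\qquad c\le\lambda\le1/r.\tag{A.3}$$
The quadratic form $\|y\|_r^2=\lambda\operatorname{tr}\{H^{-1}T(y)\}$ therefore defines a Hilbert norm, with
$$|y|^2\le\|y\|_r^2\le C\lambda|y|^2,\qquad\mathbb E\frac{\|\xi\|_r^2}{(|\xi|+r)^3}=p\lambda.\tag{A.4}$$

**Lemma 3.** *Let the weights $\nu_t\ge0$, matrices $B_t$ and vectors $\Delta_t$ be deterministic, with $\sum_t\nu_t=1$, $\|B_t-\mathbf I\|\le\delta$ and $|\Delta_t|\le r/8$. Outside an event of probability at most*
$$C\Big(r^{-2}\sum_t\nu_t\|\Delta_t\|_r^2+r^{-2}\sum_t\nu_t^2+\delta/r\Big),$$
*every $u$-quantile of the points $B_t\xi_t+\Delta_t$ with weights $\nu_t$ has norm at most $r/4$.*

*Proof.* We may assume that $\delta/r$ is small. Choose $S(0)$ so that $\mathbb ES(\xi)=-u$. Fix a unit vector $v$ and an index $t$, and put
$$y=B_t\xi_t,\quad y'=y+\Delta_t-rv/4,\quad d=|y|+|y'|,\quad D_t=S(y)-S(y').$$
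Then $y-y'$ is $\alpha v$ plus an orthogonal vector of length $|\Delta_t|_v$, where $\alpha\in[r/8,3r/8]$. Since $\max(|y|,r/8)\le d\le2|y|+3r/8$, we have $d\asymp|\xi_t|+r$.

First, $\langle y-y',D_t\rangle=d\{1-\langle S(y),S(y')\rangle\}\ge d|D_t|^2/2$. Therefore
$$\alpha\langle v,D_t\rangle\ge\tfrac12d|D_t|^2-|\Delta_t|_v|D_t|\ge\tfrac14d|D_t|^2-|\Delta_t|_v^2/d .$$

Second, $y-y'=(|y|-|y'|)S(y)+|y'|D_t$. If $y\ne0$, the distance from $\alpha v$ to the line spanned by $y$ is thus at most $d|D_t|+|\Delta_t|_v$. This distance equals $\alpha|y|_v/|y|$. Consequently, and trivially if $y=0$,
$$d|D_t|^2\ge\alpha^2|y|_v^2/(2d^3)-|\Delta_t|_v^2/d .$$

Combining these two bounds with $|y|_v^2\ge\frac12|\xi_t|_v^2-\delta^2|\xi_t|^2$ gives
$$\langle v,D_t\rangle\ge c_1\frac{r|\xi_t|_v^2}{(|\xi_t|+r)^3}-C_1\frac{|\Delta_t|_v^2}{r(|\xi_t|+r)}-C\delta^2 .$$

The weighted objective has the subgradient $\sum_t\nu_t\{D_t-S(B_t\xi_t)-u\}$ at $rv/4$. By (A.2), its inner product with $v$ is at least
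$$v^\top\big(c_1r\hat H-C_1r^{-1}\hat G\big)v-|\hat s|-C\delta,\tag{A.5}$$
where
$$\hat H=\sum_t\frac{\nu_tT(\xi_t)}{(|\xi_t|+r)^3},\qquad\hat G=\sum_t\frac{\nu_tT(\Delta_t)}{|\xi_t|+r},\qquad\hat s=\sum_t\nu_t\{S(\xi_t)+u\}.$$
These three quantities do not depend on $v$. Independence, (A.3) and the bound $\|T(\xi)\|\le(|\xi|+r)^3/r$ give
$$\mathbb E\|H^{-1/2}\hat HH^{-1/2}-\mathbf I\|^2\le\frac C{r^2}\sum_t\nu_t^2,\qquad\mathbb E\operatorname{tr}(H^{-1}\hat G)=\sum_t\nu_t\|\Delta_t\|_r^2,\qquad\mathbb E|\hat s|^2\le\sum_t\nu_t^2 .$$
Let $c_2$ be a small constant. By Markov's inequality, outside an event of the stated probability we have $\hat H\succeq H/2$, $\hat G\preceq c_2r^2H$ and $|\hat s|\le c_2r$. Then (A.5) is positive for every $v$. By convexity, no minimizer has norm greater than $r/4$. ∎

### A.2 Proof of Theorem 1

By Lemma 1, with probability tending to one, both $\max_t\nu_t$ and $\sum_t\nu_t^2$ are of exact order $(nb_n^k)^{-1}$.

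(i) Write $Y_t-Q=B_t\xi_t+\Delta_t$, where
$$B_t=A(X_t)A(x_0)^{-1},\qquad\Delta_t=\mu(X_t)-\mu(x_0)+(B_t-\mathbf I)(Q-\mu(x_0)).$$
If $\nu_t>0$, then $\|B_t-\mathbf I\|+|\Delta_t|\le Cb_n$. Fix $a\ge1$ and apply Lemma 3, given the covariates, with $r=a\omega_n$. By (A.3) and (A.4), $\|\Delta_t\|_r^2\le Cb_n^2/r$. For large $n$, the exceptional probability is at most
$$C\{b_n^2/r^3+(nb_n^kr^2)^{-1}+b_n/r\}\le C/a .$$

(ii) Let $U_t$ be iid with law $P^\circ$, and let $d_t$ be the first coordinate of $X_t-x_0$. Take $Y_t=U_t+d_tv_2$. After standardizing $U_t$, this is a model in $\mathcal M$ with $Q=0$. Apply Lemma 2 to the $\nu$-weighted empirical law of $(U_t,d_tv_2)$, with $w=Cb_n$.

Given the covariates, $\zeta$ is a weighted sum of iid bounded, centered, nondegenerate variables. By Lindeberg's theorem, $\zeta\ge c(nb_n^k)^{-1/2}$ with probability at least $1/3$ for large $n$.

For $j=0,1,2$, Lemma 1 and Chebyshev's inequality give
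$$\sum_t\nu_t1_{\{U_t=0\}}(d_t/b_n)^j\to\pi_0\int x_1^jK(x)\,dx\quad\text{in probability.}$$
Hence $V\ge cb_n^2$ with probability tending to one. When both events occur, Lemma 2 gives $R\ge c(nb_n^k)^{-1/2}$ and $R^3\ge cb_n^2$. Since $w=o(b_n^{2/3})$, we obtain $|\hat q_n|=R-w\ge c\,\omega_n$. ∎

### A.3 Proof of Theorem 2

Let $\chi$ be smooth and supported in the ball of radius $1/3$, with $0\le\chi\le1=\chi(0)$.

(i) Take standard Gaussian errors and $\Sigma=\mathbf I$. Compare $\mu=0$ with $\mu(x)=c_0\delta_n\chi((x-x_0)/h_n)v_1$. For small $c_0$ both models lie in $\mathcal M$, and their quantiles are $c_0\delta_n$ apart. By (D), the window has at most $\kappa^{-1}\delta_n^{-2}$ indices, so the Kullback–Leibler divergence is at most $c_0^2/(2\kappa)$. For small $c_0$, Pinsker's inequality shows that the two probabilities of $|\hat Q-Q|\ge c_0\delta_n/2$ sum to at least $1/2$.

(ii) Put $d=\kappa n^{-1/k}$ and $w=c_0d^s$. For $\iota\in\{-1,1\}^n$, let
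$$f_\iota(x)=w\sum_t\iota_t\chi\big((x-X_t)/d\big).$$
The bumps have disjoint supports. Thus $f_\iota(X_t)=w\iota_t$, $|f_\iota|\le w$, and $\|f_\iota\|_{C^s}\le1$ for small $c_0$. With $U_t$ iid from $P^\circ$, consider the models
$$\mathbb P_\iota:\ Y_t=f_\iota(X_t)v_2+U_t,\qquad\qquad\mathbb P_*:\ Y_t=U_t+w\iota_t^*v_2 .$$
In $\mathbb P_*$, the $\iota_t^*$ are independent fair signs that form part of the error. After standardization, all these models lie in $\mathcal M$. The law of the data under $\mathbb P_*$ is exactly $2^{-n}\sum_\iota\mathbb P_\iota$.

Under every $\mathbb P_\iota$ we have $|Q|\le w$. Under $\mathbb P_*$, Lemma 2 applies with $\zeta=0$ and $V=\pi_0w^2$. It gives $|Q|\ge R_0-w$, where $R_0=(\pi_0/4)^{1/3}w^{2/3}$. For large $n$, $w\le R_0/8$.

Either $\mathbb P_*(|\hat Q|\le R_0/2)\ge1/2$, or $\mathbb P_\iota(|\hat Q|>R_0/2)\ge1/2$ for some $\iota$. In both cases the error is at least $3R_0/8$ with probability at least $1/2$, and $R_0\asymp n^{-2s/(3k)}$.

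For the last assertion, add independent $\mathcal N(0,\sigma^2\mathbf I)$ noise to every $Y_t$. The mixture identity is preserved. As $\sigma\to0$, the convex objectives converge uniformly, so their unique minimizers converge. Choose $\sigma$ so small that each quantile moves by at most $R_0/8$. ∎

### A.4 One refinement halves the error

**Lemma 4.** *Suppose that $Z_t=Q+g(\tilde X_t)+B_t\xi_t$ on a block of size $N$, where $g$ and $B_t$ are deterministic, $\|g\|_{C^s([-1,1]^k)}\le\delta$ and $\|B_t-\mathbf I\|\le\delta$. Let $z$ be deterministic with $|z-Q|\le r\le2\bar Q$, and let $\epsilon\in(0,1)$ satisfy*
$$\delta\le\epsilon^3r,\qquad Nr^2\ge\epsilon^{-8},\qquad\delta(\epsilon^6N)^{-s/k}\le\epsilon^2r^{3/2}.\tag{A.6}$$
*Then, with probability at least $1-C\epsilon$, the refinement returns a point within $r/2$ of $Q$. The points $\tilde X_t\in[-1,1]^k$ may be arbitrary.*

*Proof.* We may assume that $\epsilon$ is smaller than any given constant.

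*The weights.* For $0\le\tau\le1/r$, let $w_\tau(\xi)=W_\tau(\xi+Q-z)$ and $m(\tau)=\mathbb Ew_\tau(\xi)\le1$. Let $P_\tau$ be the law of $\xi$ tilted by $w_\tau/m(\tau)$, with expectation $\mathbb E_\tau$.

Since $\tau|Q-z|\le1$, the numbers $1+\tau|\xi+Q-z|$ and $1+\tau|\xi|$ differ by at most a factor of two. Integration gives
$$\int_0^{1/r}w_\tau(\xi)\,d\tau\asymp\frac1{|\xi|+r},\qquad\int_0^{1/r}\tau^2w_\tau(\xi)\,d\tau\le\frac C{(|\xi|+r)^3}.\tag{A.7}$$
Also $|Z_t-Q-\xi_t|\le\delta(1+|\xi_t|)$ and $\tau(1+|\xi_t|)\le(1+\tau)(1+\tau|\xi_t|)$. Hence, uniformly in $\xi_t$,
$$\Big|\frac{W_\tau(Z_t-z)}{w_\tau(\xi_t)}-1\Big|\le C\delta(1+\tau)\le C\epsilon^3.\tag{A.8}$$

*The scale.* By (A.7) and (A.8), $\hat\lambda$ has mean of order $\lambda$ and variance at most $C/(Nr^2)$. Since $\lambda\ge c$, the event $E=\{c\lambda\le\hat\lambda\le C\lambda\}$ has probability at least $1-C\epsilon$. For every deterministic $F\ge0$,
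$$\mathbb E[F(\tau)1_E]\le\frac C\lambda\int_0^{1/r}F(\tau)m(\tau)\,d\tau .$$
For $F=1\{\tau^2m(\tau)<\epsilon^2\lambda^2\}$, the integral is at most $\int_0^\infty\min(1,\epsilon^2\lambda^2/\tau^2)\,d\tau=2\epsilon\lambda$. For $F=\tau^2\mathbb E_\tau\|\xi\|_r^2$, it is at most $C\lambda$, by (A.7) and (A.4). Thus, with probability at least $1-C\epsilon$, the event $E$ occurs and
$$\tau^2m(\tau)\ge\epsilon^2\lambda^2,\qquad\mathbb E_\tau\|\xi\|_r^2\le\frac1{\epsilon\tau^2}.\tag{A.9}$$
We condition on such an outcome of step 1 and write $m=m(\tau)$. Then $\tau\ge\epsilon\lambda\ge c\epsilon$, and $M\asymp\epsilon^{-6}(r\lambda)^{-2}\le C\epsilon^2N$. So step 2 is well defined, its cubes have side at most $C(M/N)^{1/k}$, and at least $3N/8$ indices are grouped.

*Most test indices are predictable.* We use a leave-one-out count of leverages, in the spirit of Forster and Warmuth (2002). By (A.8), the grouped indices become anchors independently, with probabilities in $[m/4,m]$. Put $\vartheta=1/(\epsilon mM)$. By (A.9),
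$$\vartheta\le C\epsilon^3r^2\tau^2\le(\epsilon r\tau)^2\le1 .$$

Fix a group, with anchor set $\mathsf A$. For $t$ in the group, let $l_t$ be the least value of $\sum_ia_i^2$ subject to $\sum_{i\in\mathsf A\setminus\{t\}}a_i\phi(\tilde X_i)=\phi(\tilde X_t)$. Set $l_t=\infty$ if there is no solution.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathsf A}$ onto the value vectors of polynomials of degree at most $\ell$. If $t\in\mathsf A$ and $\Pi_{tt}<1$, then $a_i=\Pi_{ti}/(1-\Pi_{tt})$ is a solution, so $l_t\le\Pi_{tt}/(1-\Pi_{tt})$. An anchor with $l_t>\vartheta$ must therefore have $\Pi_{tt}>\vartheta/2$. Since $\operatorname{tr}\Pi\le C$, there are at most $C/\vartheta$ such anchors.

The variable $l_t$ is independent of the event $t\in\mathsf A$. It follows that
$$\frac m4\sum_t\mathbb P(l_t>\vartheta)\le\frac C\vartheta,\qquad\text{that is,}\qquad\sum_t\mathbb P(l_t>\vartheta)\le C\epsilon M .$$
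Also $\mathbb P(|\mathsf A|>mM/\epsilon)\le\epsilon$. If $t$ is a test index, $l_t\le\vartheta$ and $|\mathsf A|\le mM/\epsilon$, then (4) has a solution, by the Cauchy–Schwarz inequality. Summing over the groups, the expected number of unpredictable test indices is at most $C\epsilon N$.

*The predictions are accurate.* Condition further on the coins and the anchor set, which determine the $a_{ti}$. The $\xi_i$ at the anchors are then independent, with laws $P_i$ tilted by $W_\tau(Z_i-z)$. By (A.8),
$$|dP_i/dP_\tau-1|\le C\delta(1+\tau)\le1 .$$
Let $\beta_i$ and $\beta$ be the means of $P_i$ and $P_\tau$. For predictable $t$, put $\Delta_t=Q+g(\tilde X_t)+\beta-\hat Z_t$. Since $\sum_ia_{ti}=1$,
$$-\Delta_t=\Big\{\sum_ia_{ti}g(\tilde X_i)-g(\tilde X_t)\Big\}+\sum_ia_{ti}(B_i-\mathbf I)\xi_i+\sum_ia_{ti}(\beta_i-\beta)+\sum_ia_{ti}(\xi_i-\beta_i).$$
We bound the expected squared $\|\cdot\|_r$ norm of each term, using (4), (A.4), (A.6) and (A.9).

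For the first term, Taylor's theorem and polynomial reproduction give the bound
$$C\lambda\epsilon^{-2}\delta^2(M/N)^{2s/k}\le C\epsilon^{-2}\delta^2(\epsilon^6Nr^2)^{-2s/k}\lambda^{1-4s/k}.$$
The exponent of $\lambda$ is the source of the threshold $k=4s$. By (A.3), $\lambda^{1-4s/k}\le C(1+r^{4s/k-1})$. The bound is therefore at most
$$C\epsilon^{-2}\delta^2\{1+(\epsilon^6N)^{-2s/k}/r\}\le C\epsilon^2r^2 .$$

By Minkowski's inequality, the second and third terms contribute at most
$$C\epsilon^{-2}\delta^2\,\frac{\lambda+(1+\tau)^2}{\epsilon\tau^2}\le C\epsilon^{-5}\delta^2\le C\epsilon r^2,$$
where we used $\tau\ge\epsilon\lambda$ and $\lambda\ge c$.

By independence, the fourth term contributes at most $C(\epsilon r\tau)^2/(\epsilon\tau^2)=C\epsilon r^2$. Altogether,
$$\mathbb E\|\Delta_t\|_r^2\le C\epsilon r^2.\tag{A.10}$$

*The output.* The vector $y_0=\bar Z-\beta-Q$ is the average of $g(\tilde X_t)-\Delta_t$ over the predictable indices. By (A.10), $|y_0|\le r/64$ outside an event of probability $C\epsilon$. Now
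$$\hat Z_t-\bar Z=g(\tilde X_t)-\Delta_t-y_0,$$
and $|g|\le\delta\le r/64$. When $|y_0|\le r/64$, every kept index therefore has $|\Delta_t|\le r/8$, and every predictable index with $|\Delta_t|\le r/32$ is kept.

With probability at least $1-C/N$, there are at least $N/6$ test indices. The expected number of them that are unpredictable or have $|\Delta_t|>r/32$ is at most $C\epsilon N$. Hence, with probability at least $1-C\epsilon$, we have $|y_0|\le r/64$ and at least $N/8$ indices are kept.

The values used in step 4 are
$$Z_t-\hat Z_t+\bar Z=Q+y_0+B_t\xi_t+\Delta_t .$$
The kept set, $y_0$ and the $\Delta_t$ do not depend on the errors at the test indices. We may thus condition on everything except those errors and apply Lemma 3 with equal weights $\nu_t\le8/N$. By (A.6) and (A.10), its exceptional probability has expectation at most $C\epsilon$. Outside these events, the sample quantile is within $r/4+r/64\le r/2$ of $Q$. It is then within $2r$ of $z$, so it is returned. ∎

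### A.5 Proofs of Theorem 3 and Corollary 1

*The pilot.* By (D) and Chebyshev's inequality, the following holds outside an event of probability $C\delta_n^2$: the pilot Gram matrix is at least $(\kappa/4)\delta_n^{-2}\mathbf I$, and $N'\ge(\kappa/4)\delta_n^{-2}$. We condition on such a split.

Regard all functions as functions of $\tilde x=(x-x_0)/h_n\in[-1,1]^k$. In this variable, $\mu$ and $\Gamma=\Sigma+\mu\mu^\top$ are within $C\delta_n$ of their Taylor polynomials in $C^s$. As estimators of the Taylor coefficients, the least squares coefficients have bias $O(\delta_n)$. By the fourth moment bound, they have variance $O(\delta_n^2)$. Thus
$$\mathcal E=\|\hat\mu-\mu\|_{C^s}+\|\hat\Gamma-\Gamma\|_{C^s}\qquad\text{satisfies}\qquad\mathbb E\mathcal E^2\le C\delta_n^2 .$$
In particular, the mean and the volatility are estimable at rate $\delta_n$ for every $k$.

Substituting (1) into (3) gives $Z_t=Q+g(\tilde X_t)+B(\tilde X_t)\xi_t$. With the subscript $0$ denoting evaluation at $x_0$,
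$$B=\hat A_0\hat A^{-1}AA_0^{-1},\qquad g=\hat\mu_0-\mu_0+\hat A_0\hat A^{-1}(\mu-\hat\mu)+(B-\mathbf I)(Q-\mu_0).$$
The space $C^s$ is an algebra, and the matrix square root and inverse are smooth on the positive definite matrices. When $\mathcal E$ is below a small constant, it follows that (3) is well defined and that
$$\|g\|_{C^s}+\sup\|B-\mathbf I\|\le C_2\mathcal E .$$

*The iteration.* For large $n$ we have $r_J\le2\bar Q$, and so $\delta_n\le C2^{-J}$. Let $j_0$ be a large constant, and fix $j_0\le j\le J$. With probability at least $1-C\epsilon_j$, the split is as above and $C_2\mathcal E\le\delta_n/\epsilon_j$. The last quantity is at most $C2^{-(1-\gamma)j_0}$, which is small. We condition on such a pilot sample.

At each stage $i$ with $j<i\le J$, we may take $\delta=\delta_n/\epsilon_i$, and we have $N_i\ge c\epsilon_i\delta_n^{-2}$. Using $r_i\ge2^i\delta_n$, $r_i^{3/2}\ge2^{3i/2}n^{-s/k}$ and $\delta_n^{1+2s/k}=n^{-s/k}$, we find
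$$\frac{\delta}{\epsilon_i^3r_i}\le2^{(4\gamma-1)i},\qquad\frac{\epsilon_i^{-8}}{N_ir_i^2}\le C2^{(9\gamma-2)i},\qquad\frac{\delta(\epsilon_i^6N_i)^{-s/k}}{\epsilon_i^2r_i^{3/2}}\le C2^{\{(3+7s/k)\gamma-3/2\}i}.$$
All three exponents are negative, because $\gamma=1/(5+7s/k)$. So (A.6) holds if $j_0$ is large enough.

We have $|z_J-Q|\le r_J$, and the blocks are independent given the pilot sample. Applying Lemma 4 successively gives $|z_j-Q|\le r_j$, outside an event of probability $C\sum_{i>j}\epsilon_i\le C\epsilon_j$. The remaining stages move the estimate by at most $2\sum_{i\le j}r_i\le4r_j$. Therefore
$$\mathbb P\big(|\tilde Q_n-Q|>5\cdot2^j\rho_n\big)\le C2^{-\gamma j}.$$
For $j\ge J$ the left side is zero, since the error never exceeds $5r_J$. For $j<j_0$ the bound holds after enlarging $C$. This proves Theorem 3. ∎

For Corollary 1, the grid satisfies the hypotheses of Theorem 3 and of both parts of Theorem 2. Under (TS), apply Lemma 1 with $b_n=h_n$ to the entries of $\phi\phi^\top1_{[-1,1]^k}$. This shows that (D) holds, for a suitable $\kappa$, with probability tending to one. The errors are independent of the covariates, so Theorem 3 applies conditionally. The two models in the proof of Theorem 2(i) do not depend on the design, so that lower bound can be averaged over the covariates. Finally, $\rho_n\asymp\delta_n$ exactly when $k\le4s$. ∎
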